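# A SHORT PROOF OF THE EXPONENTIAL CONVERGENCE OF SAMPLE AVERAGE APPROXIMATION ON A FINITE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an expected cost is minimized over a finite set by replacing it with an average over an i.i.d. sample. Kleywegt, Shapiro, and Homem-de-Mello gave an exponential bound on the probability that this method returns a poor solution. The exponent is positive if certain cost differences have finite moment-generating functions near zero. They showed that it is exact if the optimal solution is unique and these functions are finite everywhere. We give a short, self-contained proof of both results. For the bound we condense the usual Chernoff argument. For exactness, where the original proof cites Cramér's lower bound, we use an elementary cancellation inequality. It requires no change of measure, law of large numbers, or convex duality. It gives exactness for a unique optimal solution assuming only that the costs are integrable.

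**Key words.** stochastic discrete optimization, sample average approximation, large deviations, Cramér's theorem

**AMS subject classifications.** 90C15, 90C10, 60F10

## 1. Introduction

We study the problem

$$\min_{x\in\mathcal S}\ \{g(x):=\mathbb E\,G(x,W)\},\tag{1.1}$$

where $\mathcal S$ is a nonempty finite set, $W$ is a random vector, and $G(x,W)$ is real valued and integrable for each $x\in\mathcal S$. The sample average approximation (SAA) method draws independent copies $W^1,\dots,W^N$ of $W$ and solves

$$\min_{x\in\mathcal S}\ \Big\{\hat g_N(x):=\frac1N\sum_{j=1}^N G(x,W^j)\Big\}.\tag{1.2}$$

The main result of Kleywegt, Shapiro, and Homem-de-Mello [8] has two parts:

1. The probability that some $\delta$-optimal solution of (1.2) is not $\varepsilon$-optimal for (1.1), where $0\le\delta\le\varepsilon$, is at most $e^{-N\gamma}$ times the number of points that are not $\varepsilon$-optimal. The explicit exponent $\gamma$ is positive if the relevant cost differences have finite moment-generating functions near zero [8, Proposition 2.2].
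2. For $\delta=\varepsilon=0$ the exponent is exact, provided that the optimal solution is unique and these functions are finite everywhere [8, Proposition 2.3].

The first part rests on a union bound and Chernoff's inequality [3]. A textbook account is in Shapiro, Dentcheva, and Ruszczyński [11], and the same device is applied to empirical risk minimization by Mehta and Williamson [10]. Our proof of this part uses one pointwise inequality and one monotone limit. It is a condensed version of the known argument, and we claim no new method for it.

The difficulty lies in the second part, which [8] deduces from the lower bound in Cramér's theorem [3, 4]. The standard proof of that bound changes the measure and applies the law of large numbers; see Dembo and Zeitouni [5]. Yu [12] gives a proof by relative entropy, which uses the law of large numbers and a separately proved duality theorem. Fritz [7] derives a version for bounded variables from a theorem on preordered semirings.

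The simplest complete proof we know, and the closest to ours, is that of Cerf and Petit [2]. It belongs to the subadditive approach of Lanford [9] and Bahadur and Zabell [1]. Cerf and Petit introduce an entropy function, identify its convex conjugate, prove that it is concave, and invert the conjugation in three cases. We keep their use of subadditivity and their truncation device, but dispense with the entropy function, its concavity, and the inversion. In their place we use the observation that $b$ deficits of size $a$ are cancelled by $a$ surpluses of size $b$. This is our main simplification.

Section 2.1 proves the lower bound for sums. Section 2.2 proves the two parts above, numbered as in [8]. Section 2.3 recovers the sample size estimate of [8], and section 3 concludes. No result from the cited works is assumed in the proofs.

## 2. Convergence results

Moment-generating functions may take the value $+\infty$. We use the conventions $e^{-\infty}=0$ and $\log 0=-\infty$.

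### 2.1. A lower bound for sums

The following is the lower half of the Cramér–Chernoff theorem. It is needed only for Proposition 2.3.

**PROPOSITION 2.1.** *Let $Y$ be any real valued random variable, and let $T_n$ be the sum of $n$ independent copies of $Y$. Then*

$$\rho:=\liminf_{n\to\infty}P(T_n\ge0)^{1/n}\ \ge\ \inf_{t\ge0}\mathbb E\,e^{tY}.\tag{2.1}$$

*Proof.* If $P(Y>0)=0$, both sides equal $P(Y=0)$. So assume $P(Y>0)>0$. Splitting a sum into two independent blocks gives

$$P(T_{n+l}\ge j+k)\ \ge\ P(T_n\ge j)\,P(T_l\ge k).\tag{2.2}$$

In particular, $P(T_N\ge0)\ge P(T_n\ge0)^{\lfloor N/n\rfloor}P(Y\ge0)^n$. Taking $N$th roots and letting $N\to\infty$, we get $\rho\ge P(T_n\ge0)^{1/n}>0$ for every $n$. Thus the numbers

$$f_n(k):=\rho^{-n}P(T_n\ge k),\qquad n\ge1,\ k\in\mathbb Z,$$

satisfy $f_n(k)\le1$ for $k\ge0$.

Let $a,b,n,l$ be positive integers. Join $b$ blocks of length $n$, each with sum at least $-a$, to $a$ blocks of length $l$, each with sum at least $b$. The total is nonnegative, so (2.2) gives

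$$f_n(-a)^b\,f_l(b)^a\ \le\ f_{bn+al}(0)\ \le\ 1.\tag{2.3}$$

Define $t$ by

$$e^{-t}:=\sup_{l,b\ge1}f_l(b)^{1/b}.$$

The supremum is at most 1, and it is positive because $P(T_l\ge1)>0$ for large $l$. Hence $0\le t<\infty$. We claim that

$$f_n(k)\le e^{-tk}\qquad\text{for all } n\ge1,\ k\in\mathbb Z.\tag{2.4}$$

For $k=0$ this was shown above, and for $k>0$ it holds by the definition of $t$. For $k=-a<0$, take the $b$th root of (2.3) and then the supremum over $l$ and $b$. This gives $f_n(-a)e^{-ta}\le1$, as claimed.

Finally, let $K$ be a positive integer. By independence, and then by splitting according to the integer part $k$ of $T_n$ and using (2.4),

$$\Big(\mathbb E\big[e^{tY}\mathbf 1_{\{|Y|\le K\}}\big]\Big)^n\le\mathbb E\big[e^{tT_n}\mathbf 1_{\{|T_n|\le nK\}}\big]\le\sum_{k=-nK}^{nK}e^{t(k+1)}P(T_n\ge k)\le(2nK+1)\,e^t\rho^n.$$

Take $n$th roots, let $n\to\infty$, and then let $K\to\infty$. The result is $\mathbb E\,e^{tY}\le\rho$. □

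The first paragraph of the proof is Fekete's argument [6]. The last is a discrete form of the truncation in [2], and an instance of the tensor power trick. The choice of $t$ resembles the one-dimensional step of the Hahn–Banach theorem: (2.3) says that the constraints on $t$ from positive and negative thresholds are compatible. We have not seen Cramér's theorem derived from (2.3) in this way.

### 2.2. Convergence rates

Fix $0\le\delta\le\varepsilon$ and write

$$\mathcal S^\varepsilon:=\{x\in\mathcal S: g(x)\le\min_{\mathcal S} g+\varepsilon\},\qquad \hat{\mathcal S}_N^\delta:=\{x\in\mathcal S:\hat g_N(x)\le\min_{\mathcal S}\hat g_N+\delta\}.$$

Let $\mathcal B:=\mathcal S\setminus\mathcal S^\varepsilon$. We assume that $\mathcal B$ is nonempty, since otherwise the method cannot fail. Let $u:\mathcal B\to\mathcal S$ be any mapping such that

$$g(u(x))<g(x)-\varepsilon\qquad\text{for all }x\in\mathcal B.$$

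For instance, $u$ may send every point to a minimizer of $g$. Since $\mathcal B$ is finite, this condition is equivalent to [8, (2.12)]. As in [8], put $H(x,w):=G(u(x),w)-G(x,w)$ and

$$I_x(z):=\sup_{t\in\mathbb R}\big\{tz-\log\mathbb E\,e^{tH(x,W)}\big\},\qquad\gamma(\delta,\varepsilon):=\min_{x\in\mathcal B}I_x(-\delta).$$

We work with the shifted variable $Y_x:=H(x,W)+\delta$, which has negative mean, and with $M_x(t):=\mathbb E\,e^{tY_x}$. For $t<0$ we have $M_x(t)\ge1+t\,\mathbb EY_x>M_x(0)$. The definition of $I_x$ therefore reads

$$e^{-I_x(-\delta)}=\inf_{t\ge0}M_x(t).\tag{2.5}$$

The sum of the $N$ sampled copies of $Y_x$ is

$$T_N(x):=N\big[\hat g_N(u(x))-\hat g_N(x)+\delta\big].$$

*Assumption* (A). Each $M_x$, $x\in\mathcal B$, is finite on some open interval containing 0.

This is the moment condition of [8], since a shift by $\delta$ does not affect finiteness.

**PROPOSITION 2.2.** *For every $N\ge1$,*

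$$P\big(\hat{\mathcal S}_N^\delta\not\subset\mathcal S^\varepsilon\big)\ \le\ \sum_{x\in\mathcal B}e^{-NI_x(-\delta)}\ \le\ |\mathcal S\setminus\mathcal S^\varepsilon|\,e^{-N\gamma(\delta,\varepsilon)}.\tag{2.6}$$

*Furthermore, $\gamma(\delta,\varepsilon)>0$ if and only if each $M_x$, $x\in\mathcal B$, is finite at some positive point. In particular, $\gamma(\delta,\varepsilon)>0$ under Assumption* (A).

*Proof.* Any $x\in\mathcal B\cap\hat{\mathcal S}_N^\delta$ has $T_N(x)\ge0$. Hence, for any numbers $t_x\ge0$,

$$\mathbf 1_{\{\hat{\mathcal S}_N^\delta\not\subset\mathcal S^\varepsilon\}}\ \le\ \sum_{x\in\mathcal B}e^{t_xT_N(x)}.$$

The right-hand side has mean $\sum_x M_x(t_x)^N$. Taking the infimum over each $t_x$ and using (2.5) proves (2.6).

As $t\downarrow0$, the quotient $(e^{tY_x}-1)/t$ decreases to $Y_x$. If $M_x$ is finite at some positive point, monotone convergence gives $(M_x(t)-1)/t\to\mathbb EY_x<0$, so the infimum in (2.5) is less than 1. Otherwise that infimum is $M_x(0)=1$. □

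We next show that the exponent cannot be improved when only one solution is acceptable.

**PROPOSITION 2.3.** *Suppose that $\mathcal S^\varepsilon=\{x^*\}$, and take $u\equiv x^*$. Then, for each $\delta\in[0,\varepsilon]$,*

$$\lim_{N\to\infty}\frac1N\log P\big(\hat{\mathcal S}_N^\delta\ne\{x^*\}\big)=-\gamma(\delta,\varepsilon).\tag{2.7}$$

*Proof.* Since $\hat{\mathcal S}_N^\delta$ is nonempty, the event in (2.7) is the event in (2.6). So the upper limit is at most $-\gamma(\delta,\varepsilon)$.

Choose $x\in\mathcal B$ with $I_x(-\delta)=\gamma(\delta,\varepsilon)$. If $\hat{\mathcal S}_N^\delta=\{x^*\}$, then $x^*$ minimizes $\hat g_N$ and $\hat g_N(x)>\hat g_N(x^*)+\delta$, that is, $T_N(x)<0$. Therefore

$$P\big(\hat{\mathcal S}_N^\delta\ne\{x^*\}\big)\ge P(T_N(x)\ge0).$$

By (2.1) applied to $Y_x$, together with (2.5), the lower limit is at least $-\gamma(\delta,\varepsilon)$. □

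The case $\delta=\varepsilon=0$ is [8, Proposition 2.3] without its assumption on moment-generating functions. That assumption could also be removed by citing the general form of Cramér's theorem in [2], so the contribution here is the proof.

### 2.3. Sample size

Let $\alpha\in(0,1)$. If $0<\gamma(\delta,\varepsilon)<\infty$, then (2.6) shows that the failure probability is at most $\alpha$ once $N\ge\gamma(\delta,\varepsilon)^{-1}\log(|\mathcal B|/\alpha)$. In [8] this is converted into an estimate involving

$$\sigma^2:=\max_{x\in\mathcal B}\operatorname{Var}[H(x,W)]$$

by a second-order expansion of the rate function. The same estimate, with the same constant, follows from expanding the exponential function.

**PROPOSITION 2.4.** *There is a constant $d_0>0$, depending only on $\mathcal S$, $G$, and the distribution of $W$, with the following property. If Assumption* (A) *holds, $\sigma^2>0$, and $0<\varepsilon-\delta\le d_0$, then $\gamma(\delta,\varepsilon)\ge(\varepsilon-\delta)^2/(3\sigma^2)$. In that case $P(\hat{\mathcal S}_N^\delta\subset\mathcal S^\varepsilon)\ge1-\alpha$ whenever*

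$$N\ \ge\ \frac{3\sigma^2}{(\varepsilon-\delta)^2}\log\frac{|\mathcal S|}{\alpha}.\tag{2.8}$$

*Proof.* Put $d:=\varepsilon-\delta$ and $X_x:=H(x,W)-\mathbb EH(x,W)$, so that $Y_x\le X_x-d$. By Assumption (A) and dominated convergence, there is $s>0$ such that $\mathbb E[X_x^2e^{s|X_x|}]\le\frac32\sigma^2$ for all $x\in\mathcal B$. The inequality $e^z\le1+z+\frac12z^2e^{|z|}$ then gives, for $0\le t\le s$,

$$M_x(t)\le e^{-td}\big(1+\tfrac34\sigma^2t^2\big)\le\exp\big(-td+\tfrac34\sigma^2t^2\big).$$

If $d\le\frac32s\sigma^2$, we may take $t=2d/(3\sigma^2)$, and (2.5) yields $\gamma(\delta,\varepsilon)\ge d^2/(3\sigma^2)$.

The threshold $\frac32s\sigma^2$ depends on $\varepsilon$, $\delta$, and $u$ only through the pair $(\mathcal B,u)$. There are finitely many such pairs, so one $d_0>0$ serves for all that satisfy the hypotheses. The last assertion follows from (2.6). □

If $\sigma^2=0$, each $Y_x$ is almost surely a negative constant, and the failure probability is zero for every $N$.

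## 3. Conclusion

We have proved the exponential bound of [8], the positivity of its exponent under Assumption (A), and the exactness of that exponent for a unique optimal solution. Apart from independence, the only probabilistic tools were the basic convergence theorems for integrals. For the bound and its positivity, the gain over earlier proofs is one of economy only. For exactness, the cancellation inequality (2.3) replaces the change of measure in the standard proof and the convex analysis in [2]. Like [8], we make no claim of exactness when $\mathcal S^\varepsilon$ has more than one element.

## REFERENCES

[1] R. R. Bahadur and S. L. Zabell, *Large deviations of the sample mean in general vector spaces*, Ann. Probab., 7 (1979), pp. 587–621.

[2] R. Cerf and P. Petit, *A short proof of Cramér's theorem in* $\mathbb R$, Amer. Math. Monthly, 118 (2011), pp. 925–931. Our comparison is with the version arXiv:1002.3496.

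[3] H. Chernoff, *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations*, Ann. Math. Statist., 23 (1952), pp. 493–507.

[4] H. Cramér, *Sur un nouveau théorème-limite de la théorie des probabilités*, Actualités Sci. Indust., 736 (1938), pp. 5–23.

[5] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, Springer-Verlag, New York, 1998.

[6] M. Fekete, *Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten*, Math. Z., 17 (1923), pp. 228–249.

[7] T. Fritz, *The asymptotic comparison of random walks on topological abelian groups*, arXiv:2004.13655, 2020.

[8] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello, *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim., 12 (2001), pp. 479–502.

[9] O. E. Lanford, *Entropy and equilibrium states in classical statistical mechanics*, in Lecture Notes in Phys. 20, Springer-Verlag, Berlin, 1973.

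[10] N. A. Mehta and R. C. Williamson, *From stochastic mixability to fast rates*, arXiv:1406.3781, 2014.

[11] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[12] L. Yu, *The entropy method in large deviation theory*, arXiv:2210.13121, 2022.
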